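# Better Robustness via Feature Mixing under $\ell_p$ Attacks: A Sharp Limit of Feature Purification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sparse coding model, adversarial robustness is commonly explained by feature purification: each hidden node learns a single feature. This explanation was developed mainly for $\ell_2$ attacks, whereas experiments often use $\ell_\infty$ attacks. We determine how far it extends. Suppose that about $k$ of $d$ features are active and that the dictionary is flat, as cosine bases and typical random orthogonal matrices are. For every $p\in[2,\infty]$, consider two-layer networks with at most $m$ features per node and total weight at most $d^s$. Their smallest excess loss under an $\ell_p$ attack of strength $\epsilon$ has order
$$\min\Big\{1,\ \epsilon\, d^{1/2-1/p}\sqrt{k/\min\{m,s,p,\log d\}}\Big\},$$
up to a polynomially small additive term. Purification is thus rate-optimal for $\ell_2$ attacks, but loses a factor $\sqrt{\log d}$ for $\ell_\infty$ attacks. To recover this factor, a two-layer network must put quasi-polynomial weight on nodes that mix $\Omega(\log d)$ features. The lower bound rests on a bounded attack that looks like Gaussian noise in every low-dimensional projection.

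## 1 Introduction

Feature purification is an appealing account of what adversarial training does. The input is a sparse combination of features, and a purified hidden node responds to only one of them. Nodes of inactive features stay switched off, so the attacker can only use the few active features (Allen-Zhu and Li, 2020).

Xing et al. (2024) turn this account into a statement about optimal solutions. Under an $\ell_2$ attack of strength $\epsilon$, purified networks pay $\epsilon\sqrt k$, while some networks with $m$ features per node pay $\epsilon\sqrt{mk}$. In their class of networks, near-minimizers of the adversarial loss are purified, and downstream tasks inherit the robustness.

Their experiments, however, use $\ell_\infty$ attacks. Their Appendix C extends the theory to this case when the dictionary preserves $\ell_1$ norms up to constants, and leaves other dictionaries unresolved. That condition fails for the cosine basis and for a typical orthogonal matrix. This paper asks whether purification remains optimal for such dictionaries.

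We obtain three results.

(1) We find the optimal adversarial loss as a function of the attack norm, the number of features per node and the total weight. Under $\ell_\infty$ attacks, allowing $m$ features per node *divides* the optimal loss by order $\sqrt m$, until $m$ reaches $\log d$. (Section 4)

(2) The matching lower bounds hold at every width and for all activations of linear growth. No predictor of any architecture gains more than order $\sqrt{\min\{p,\log d\}}$ over purified networks, and no two-layer network of polynomial weight gains more than a constant. (Section 5)

(3) A frozen purified layer passes its suboptimality to every downstream task, however the head is trained. A single mixed layer supports rate-optimal heads for all tasks. (Section 6)

## 2 Related Works

**Feature purification.** The closest works are Xing et al. (2024) and Allen-Zhu and Li (2020). The latter already note that thresholding each feature gives the optimal $\ell_2$ radius $1/\sqrt k$, so the case $p=2$ of our theorem is essentially known. Neither work determines the optimal $\ell_\infty$ loss. Li and Li (2025) analyze $\ell_\infty$ adversarial training when the features are parallel to the coordinate axes. Elhage et al. (2022) and Gorton and Lewis (2025) link superposition of features to vulnerability. We give a setting in which optimal robustness requires mixed nodes.

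**Adversarial training.** Chalasani et al. (2020) and Lunk et al. (2026) explain why $\ell_\infty$ training favors sparse input gradients. Our construction also concentrates the input gradient, and our lower bound shows that purified nodes cannot obtain the same benefit. Bubeck and Sellke (2021) show that robustly interpolating noisy samples needs large models. Our size bound concerns the population loss of a fixed linear target.

**Moment matching.** Lower bounds from moment-matched distributions go back at least to Lepski et al. (1999). Diakonikolas et al. (2017) use them for statistical query bounds, and Bubeck et al. (2019) apply that method to robust learning. Constructing such distributions by duality is also a known idea (e.g., Diakonikolas et al., 2021), as is the use of Fourier analysis against two-layer networks (Eldan and Shamir, 2016). We use these ideas to build the attack while keeping the data distribution fixed.

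## 3 Model Setups

### 3.1 Data Generation Model

The true features are $X\in\mathbb R^d$, and the dictionary $M$ is orthogonal. We observe
$$Z=M(X+\xi),\qquad Y=\theta^\top X+e_0 .$$

**Assumption 3.1** (Sparse coding model with a flat dictionary).

(1) $X_i=B_iS_iA_i/\sqrt k$, where all factors are independent, $B_i\sim\mathrm{Bern}(k/d)$, $S_i$ is a uniform sign, and $d^\kappa\le k\le d^{1-\kappa}$. The amplitudes $A_i$ have a common law on $[1,A_{\max}]$, which dominates a positive multiple of Lebesgue measure on some interval.

(2) $\xi\sim N(0,\zeta^2I_d/d)$ and $e_0\sim N(0,\sigma_0^2)$ are independent of each other and of $X$.

(3) $\theta_{\min}\le|\theta_i|\le1$ for all $i$.

(4) $M_{ji}^2\le\sqrt k/d$ for all $i,j$.

Conditions (1)–(3) are a concrete version of the regression model of Xing et al. (2024). The continuous part of the amplitude law prevents a predictor from undoing attacks by rounding. Condition (4) holds for cosine and Hadamard bases, and for a Haar-random $M$ with probability tending to one.

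Throughout, $c,C>0$ depend only on the positive constants $\kappa,\zeta,\sigma_0,\theta_{\min}$ and the amplitude law, and $d$ is sufficiently large. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal X=\{i:B_i=1\}$ for the active set, and $G$ for a standard Gaussian variable.

### 3.2 Two-Layer Neural Network

We use the networks of Xing et al. (2024),
$$f(z)=\sum_{h=1}^H\sigma(W_h^\top z,b_h),\qquad \sigma(x,b)=x\,1\{|x|\ge b\}.$$
Output weights can be absorbed, because $a\sigma(x,b)=\sigma(ax,|a|b)$. The features learned by node $h$ are the nonzero coordinates of $U_h=M^\top W_h$.

**Definition 3.2.** For $m,s\in[1,\infty]$, let $\mathcal N(m,s)$ be the set of networks of any finite width with $\|U_h\|_0\le m$ for all $h$ and total weight $\sum_h\|W_h\|\le d^s$. Networks in $\mathcal N(1,\infty)$ are called *purified*.

### 3.3 Adversarial Training

Fix $p\in[2,\infty]$ and $\epsilon>0$. Adversarial training minimizes the excess adversarial loss
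$$\mathcal E(f)=\mathbb E\sup_{\|\delta\|_p\le\epsilon}\big(f(Z+\delta)-Y\big)^2-\sigma_0^2 .$$
The largest Euclidean norm of an attack is $\bar\epsilon=\epsilon\,d^{1/2-1/p}$. All rates are expressed through
$$\Phi(n)=\min\big\{1,\ \bar\epsilon\sqrt{k/n}\big\}.$$

## 4 Feature Mixing

This section states the main result and explains its upper bound. All proofs are in the appendix.

### 4.1 The Optimal Adversarial Loss

**Theorem 4.1.** Under Assumption 3.1, let $n^*=\min\{m,s,p,\log d\}$. Then
$$c\,\Phi(n^*)-d^{-c}\ \le\ \inf_{f\in\mathcal N(m,s)}\mathcal E(f)\ \le\ C\,\Phi(n^*)+d^{-c}.$$
With $m=s=\infty$, the same bounds hold for the infimum over all Borel predictors.

For $p=2$ the rate is $\min\{1,\epsilon\sqrt k\}$ whatever $m$ is, in agreement with Xing et al. (2024). For $p=\infty$ it depends on $m$.

**Corollary 4.2.** Let $p=\infty$ and $\epsilon=t/\sqrt{dk}$.

(1) If $1\ll t\ll\sqrt{\log d}$, the optimal excess loss of two-layer networks tends to zero. Every purified network, and every network of polynomial total weight, has excess loss $\Omega(1)$.

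(2) If $d^{-o(1)}\le t\le1$, the best excess loss of purified networks is $\Theta(\sqrt{\log d})$ times the optimum. If a network is within a fixed factor $\Lambda$ of the optimum, then its nodes with more than $c_\Lambda\log d$ features have total weight at least $d^{c_\Lambda\log d}$, for a constant $c_\Lambda>0$.

### 4.2 Mixed Nodes Improve Robustness

**Intuition.** Take $\theta\in\{\pm1\}^d$. Near a data point, the natural purified network is the linear map $z\mapsto\sqrt{k/d}\,v^\top z$, where $v=\sqrt{d/k}\sum_{i\in\mathcal X}\theta_iM_{:,i}$. For a flat dictionary, the entries of $v$ resemble standard Gaussians.

Now replace each $v_j$ by $\psi(v_j)$. The new map has nearly the same coefficients on the active features if $\mathbb E[G\psi(G)]=1$. Its sensitivity to an $\ell_p$ attack is proportional to the $L^{p/(p-1)}$ norm of $\psi(G)$. For even $p$, Hölder's inequality shows that the best choice is $\psi(x)\propto x^{p-1}$, which gains a factor of order $\sqrt p$. Each term in the expansion of $\psi(v_j)z_j$ then involves at most $p$ features. Only for $p=2$ is $\psi$ linear, which gives back the purified network.

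**Theory.** The proof also has to handle attacks that switch gates, and to realize the predictor with one hidden layer.

**Theorem 4.3.** There is $c_1>0$ such that the following holds for every even $n$ with $2\le n\le\min\{p,c_1\log d\}$. Some network with at most $n$ features per node, and with width and total weight at most $d^{Cn}$, satisfies $\mathcal E(f)\le C\Phi(n)+d^{-c}$. In addition, some $f\in\mathcal N(1,1)$ satisfies $\mathcal E(f)\le C\Phi(1)+d^{-c}$.

## 5 Limits of Feature Mixing

### 5.1 An Attack That Looks Like Noise

**Intuition.** Slightly shifting the active features changes the label and keeps the data plausible. It moves the input by $\tau v$, where $\tau$ is a scalar and $v$ has Gaussian-like entries. An attacker who can afford $\tau v$ fools every predictor. This costs about $\tau d^{1/p}\sqrt{\min\{p,\log d\}}$, where the square root comes from the large entries of $v$.

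Against a restricted network, it is enough to imitate $v$. We construct a vector $h$ with entries $O(\sqrt n)$ such that $h-v$ behaves like independent Gaussian noise in every $n$-dimensional projection of the input. The construction applies the following coupling to each coordinate.

**Lemma 5.1.** For each integer $L\ge1$, there is a pair $(V,\bar V)$ with $V\sim N(0,1)$ and $|\bar V|\le C\sqrt L$ such that
$$\mathbb EP(V,\bar V)=\mathbb EP(V,V+G)$$
for all polynomials $P$ of total degree at most $L$. Here $G$ is independent of $V$.

For a single variable, Gauss–Hermite quadrature gives a bounded law with Gaussian moments. Here the first marginal must remain exactly Gaussian, because the attacker does not choose the data.

**Theory.** Say that $f$ has *order $n$* if $f=f_1+f_2$, where:

- $f_1$ is a finite sum of functions, each square-integrable under the law of $Z$ and depending on at most $n$ coordinates of $M^\top z$;
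- $f_2(z)=\sum_h\phi_h(\bar W_h^\top z)$, with unit vectors $\bar W_h$, $|\phi_h(x)|\le\beta_h(1+|x|)$ and $\sum_h\beta_h\le d^n$.

**Theorem 5.2.** Under Assumption 3.1:

(1) Every Borel $f$ satisfies $\mathcal E(f)\ge c\,\Phi(\min\{p,\log d\})-d^{-c}$.

(2) For every integer $1\le n\le2\log d$, every $f$ of order $n$ satisfies $\mathcal E(f)\ge c\,\Phi(n)-d^{-c}$.

### 5.2 Discussion

These results do not contradict the theorems of Xing et al. (2024), which concern a one-step $\ell_2$ attack and networks with restricted signs, magnitudes and gates. They show that the optimality of purification cannot be extended to worst-case $\ell_\infty$ attacks, general dictionaries and all two-layer networks. They also give a positive extension: for flat dictionaries, purified networks are rate-optimal among two-layer networks of polynomial weight, for every $p\ge2$.

The quasi-polynomial weight is a cost of having one hidden layer. For $\theta\in\{\pm1\}^d$, Appendix B gives a rate-optimal predictor that takes only $O(d^2)$ arithmetic operations to evaluate.

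## 6 Robustness in Downstream Tasks

Freeze a hidden layer $(W,b)$. A downstream task has the same input distribution and any $\theta$ satisfying Assumption 3.1. A head $a\in\mathbb R^H$ gives the predictor $f_a(z)=\sum_ha_h\sigma(W_h^\top z,b_h)$.

**Proposition 6.1.** (1) If each node has at most $m$ features, then $\mathcal E(f_a)\ge c\,\Phi(\min\{m,p,\log d\})-d^{-c}$ for every task and every head.

(2) For $n$ as in Theorem 4.3, there is a hidden layer of width at most $d^{Cn}$, with at most $n$ features per node, on which every task has a head with $\mathcal E(f_a)\le C\Phi(n)+d^{-c}$.

Thus, under $\ell_\infty$ attacks, perfect purification in pre-training costs each downstream task a factor of order $\sqrt{\log d}$ in the regime of Corollary 4.2(2). Adversarial training of the head cannot recover it.

## 7 Conclusion

For flat dictionaries, the attack norm determines how many features a robust node should learn. Against an $\ell_p$ attack, order $\min\{p,\log d\}$ features per node are necessary and sufficient for the optimal rate, and the exponent of the required weight has the same order.

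Our results concern optimal solutions for the square loss, and they do not identify leading constants. It remains open whether gradient methods on deeper networks find the mixed solutions, and what happens for $p<2$ or for partly localized dictionaries such as wavelets.

---

# Appendix

The appendix has four parts:

- Section A: Gaussian approximation for flat dictionaries.
- Section B: the upper bound, Theorem 4.3.
- Section C: the lower bounds, Lemma 5.1 and Theorem 5.2.
- Section D: the remaining statements.

## A Some Lemmas and Probability Bounds

Let $w_1,\dots,w_d$ have mean zero and variance one, with $|w_i|\le C\sqrt{d/k}$. Assume that the pairs $(w_i,|X_i|)$ are independent of each other and of the signs $S_1,\dots,S_d$. Put $v=Mw$ and $R=k^{1/16}$.

Each $v_j$ has variance one and summands bounded by $Ck^{-1/4}$. Bernstein's inequality gives
$$P(|v_j|>x)\le2e^{-x^2/4}\qquad(0\le x\le\log^2d).\tag{1}$$

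**Lemma A.1.** Let $\omega\in\mathbb R^d$, and let $J\subset[d]$ with $|J|\le\log^2d$. The entire function
$$\Theta(\lambda)=\exp\Big(\tfrac12\sum_{j\in J}\lambda_j^2\Big)\,\mathbb E\exp\big(\mathrm i\omega^\top X+\mathrm i\lambda^\top v_J\big),\qquad\lambda\in\mathbb C^J,$$
satisfies $|\Theta(\lambda)|\le2$ whenever $\|\lambda\|\le R$.

*Proof.* Let $a_i=\sum_{j\in J}\lambda_jM_{ji}$. Orthogonality gives $\sum_ia_i^2=\sum_j\lambda_j^2$ and $\|a\|=\|\lambda\|$. Flatness gives $|a_i|,|a_iw_i|\le y:=Ck^{-3/16}\log d$. Averaging over the signs,
$$\Theta(\lambda)=\prod_ie^{a_i^2/2}\,\mathbb E\big[\cos(\omega_iX_i)e^{\mathrm ia_iw_i}\big].$$
Put $\rho_i=\mathbb E[1-\cos(\omega_iX_i)]\in[0,2k/d]$. We have $\mathbb Ee^{\mathrm ia_iw_i}=1-a_i^2/2+O(y|a_i|^2)$. Since $1-\cos\ge0$, the $i$th factor equals
$$1+O(y|a_i|^2)-\rho_i\big(1+O(y)\big).$$
Its modulus is at most $1-\rho_i+Cy\rho_i+Cy|a_i|^2\le1+Cy|a_i|^2$. Hence $|\Theta(\lambda)|\le\exp(CyR^2)\le2$. ∎

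For even $n$, let $\mu_n=\mathbb EG^n$. For $n\ge2$ we have $(n/2e)^{n/2}\le\mu_n\le n^{n/2}$.

**Lemma A.2.** Let $n\le\log d$ be even, and let $0\le a_j\le\sqrt k/d$ with $\sum_ja_j=1$. Then
$$\mathbb E(1+|v_j|)^{2n}\le C^n\mu_n^2,\qquad \mathbb E\Big(\sum_ja_j\frac{v_j^n}{\mu_n}-1\Big)^2\le C^nk^{-1/20}.$$

*Proof.* The case $n=0$ is trivial. Take $\omega=0$ and $|J|\le2$ in Lemma A.1. In terms of Hermite polynomials,
$$\Theta(\lambda)=\sum_\beta(\mathrm i\lambda)^\beta\,\mathbb E\,\mathrm{He}_\beta(v_J)/\beta!.$$
Cauchy's estimate gives $|\mathbb E\,\mathrm{He}_\beta(v_J)|\le2\beta!(\sqrt2/R)^{|\beta|}$.

Let $\gamma$ denote the standard Gaussian measure, and also its density. Expand a polynomial $Q$ of degree at most $2n$ in the orthonormal basis $\mathrm{He}_\beta/\sqrt{\beta!}$. By Cauchy–Schwarz,
$$\Big|\mathbb EQ(v_J)-\int Q\,d\gamma\Big|\le\|Q\|_{L^2(\gamma)}\Big(\sum_{l\ge1}4(l+1)(4n/R^2)^l\Big)^{1/2}\le k^{-1/20}\|Q\|_{L^2(\gamma)} .$$
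The polynomial $P(x)=x^n/\mu_n$ has $\|P\|_{L^4(\gamma)}\le C^n$. Taking $Q=P^2$ gives $\mathbb EP(v_j)^2\le C^n$, and hence the first claim. Taking $Q(x,x')=(P(x)-1)(P(x')-1)$ bounds the off-diagonal terms in the second claim. The diagonal terms contribute at most $C^n\sqrt k/d$. ∎

## B Proof for Section 4.2

Let $\mathrm{Err}(f)$ be the $L^2$ norm of $\sup_{\|\delta\|_p\le\epsilon}|f(Z+\delta)-\theta^\top X|$. Then
$$\mathcal E(f)\le\mathrm{Err}(f)^2+2\sigma_0\mathrm{Err}(f).$$
The zero network has $\mathcal E\le A_{\max}^2$. We may therefore assume $\bar\epsilon\le\sqrt{n/k}$, with $n=1$ in the purified case. It suffices to show $\mathrm{Err}(f)\le C\bar\epsilon\sqrt{k/n}+d^{-c}$.

Write $u=M^\top z$ and $\Delta=M^\top\delta$, so that $\|\Delta\|\le\bar\epsilon$. The event $\mathcal O=\{\|\xi\|_\infty\le1/(8\sqrt k)\}$ fails with probability at most $\exp(-d^{\kappa/2})$. All predictors below are bounded by $d^{Cn}(1+\|z\|)$, so $\mathcal O^c$ contributes at most $1/d$ to $\mathrm{Err}$.

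**Purified network.** Take $f(z)=\sum_i\theta_i\sigma(u_i,1/(2\sqrt k))$, as in Allen-Zhu and Li (2020). It lies in $\mathcal N(1,1)$. On $\mathcal O$, if the attacked gate $i$ differs from $B_i$, then $|\Delta_i|\ge3/(8\sqrt k)$ and $|u_i+\Delta_i|\le\frac43|\Delta_i|\le4\sqrt k\Delta_i^2$. The error is thus at most
$$\Big|\sum_{i\in\mathcal X}\theta_i\xi_i\Big|+\sqrt{|\mathcal X|}\,\bar\epsilon+4\sqrt k\,\bar\epsilon^2 .$$
This has $L^2$ norm at most $C\sqrt{k/d}+C\bar\epsilon\sqrt k$.

**Construction for even $n$.** First assume $\theta\in\{\pm1\}^d$. Put $q=k/d$, $\varsigma=\sqrt{q(1-q)}$ and $\psi(x)=x^{n-1}/\mu_n$. For $b\in\{0,1\}^d$ define
$$v(b)=\frac1\varsigma\sum_i\theta_i(b_i-q)M_{:,i},\qquad\vartheta(b)=\varsigma M^\top\psi(v(b)),$$
where $\psi$ acts entrywise. Section A applies to $v=v(B)$.

Let $\mathcal H$ be the Hamming ball of radius $64n$ around $B$. We will prove
$$\Big\|\max_{b\in\mathcal H}\ \sup_{\|\delta\|_p\le\epsilon}\big|\vartheta(b)^\top(X+\xi+\Delta)-\theta^\top X\big|\Big\|_{L^2}\le C\bar\epsilon\sqrt{k/n}+d^{-c}.\tag{2}$$
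Call a variable *negligible* if its $L^2$ norm is at most $C^nd^{-c}$, with constants that do not depend on $c_1$. For small enough $c_1$, such a norm is at most $d^{-c/2}$.

**Stability.** Lemma A.2 gives $\mathbb E\|\vartheta(B)\|^2\le C^nk$. For $b\in\mathcal H$, flatness gives $\|v(b)-v\|_\infty\le Cnk^{-1/4}\le k^{-1/5}$. By the mean value theorem,
$$\Gamma_1:=\max_{b\in\mathcal H}\frac{\|\vartheta(b)-\vartheta(B)\|}{\sqrt k}\le\frac{nk^{-1/5}}{\mu_n}\Big(\frac1d\sum_j(1+|v_j|)^{2n}\Big)^{1/2}.$$
So $\Gamma_1$ is negligible.

**Active features.** Let $\Gamma_0=\|(\vartheta(B)-\theta)_{\mathcal X}\|/\sqrt k$. Write $B^{i,0}$ and $B^{i,1}$ for $B$ with coordinate $i$ set to $0$ and $1$. Then
$$\mathbb E\Gamma_0^2=\frac1d\sum_i\mathbb E\big(\vartheta_i(B^{i,1})-\theta_i\big)^2.$$
By the mean value theorem, for some $\tilde v_j$ within $k^{-1/5}$ of $v_j$,
$$\vartheta_i(B^{i,1})-\theta_i=\vartheta_i(B^{i,0})+\theta_i\Big(\sum_jM_{ji}^2\psi'(v_j)-1\Big)+\theta_i\sum_jM_{ji}^2\big(\psi'(\tilde v_j)-\psi'(v_j)\big).$$
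The second moment of the first term, averaged over $i$, is at most $\mathbb E\|\vartheta(B)\|^2/((1-q)d)\le C^nk/d$. The second term is negligible by Lemma A.2, because $\psi'(x)=x^{n-2}/\mu_{n-2}$. The third is at most $n^2k^{-1/5}\sum_jM_{ji}^2(1+|v_j|)^n/\mu_n$ in absolute value, which is negligible. Hence $\Gamma_0$ is negligible.

**Adversarial performance.** The expression inside the absolute value in (2) equals
$$(\vartheta(b)-\theta)^\top X+\vartheta(b)^\top\xi+(\vartheta(b)-\vartheta(B))^\top\Delta+\varsigma\,\psi(v)^\top\delta .$$
Condition on $B$ and the amplitudes. The first two terms are then centered and sub-Gaussian, with parameters at most $A_{\max}(\Gamma_0+\Gamma_1)$ and $\zeta(\|\vartheta(B)\|+\sqrt k\,\Gamma_1)/\sqrt d$. Since $|\mathcal H|\le(d+1)^{64n}$, taking the maximum costs a factor $C\sqrt{n\log d}$ in $L^2$. Both maxima are therefore negligible. The third term is at most $\sqrt n\,\Gamma_1$.

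For the last term, $n\le p$ gives $\|\delta\|_n\le d^{1/n-1/p}\epsilon$. By Hölder's inequality,
$$\varsigma|\psi(v)^\top\delta|\le\frac{\varsigma}{\mu_n}\|v\|_n^{n-1}\|\delta\|_n\le\frac{\bar\epsilon\sqrt k}{\mu_n^{1/n}}\Big(\frac1d\sum_j\frac{v_j^n}{\mu_n}\Big)^{(n-1)/n}.$$
The last factor has bounded $L^2$ norm by Lemma A.2, and $\mu_n^{1/n}\ge c\sqrt n$. This proves (2).

At most $64n$ coordinates satisfy $|\Delta_i|>1/(8\sqrt k)$. So on $\mathcal O$, the gate vector $\hat b$ with $\hat b_i=1\{|u_i|\ge1/(2\sqrt k)\}$ stays in $\mathcal H$ under attack. The predictor $\vartheta(\hat b)^\top u$ therefore attains the claimed rate. This is the predictor mentioned in Section 5.2.

**Trigonometric form.** Define
$$\varphi(x)=P\big(\mathrm{Bin}(d^3,\sin^2x)\ge d^3/(4k)\big).$$
This is an even trigonometric polynomial of degree at most $2d^3$ with values in $[0,1]$. By Hoeffding's inequality, $\varphi(x)\le e^{-d/32}$ for $|x|\le1/(4\sqrt k)$. Likewise, $1-\varphi(x)\le e^{-d/32}$ for $3/(4\sqrt k)\le|x|\le1$, where $\sin^2x\ge3/(8k)$.

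Let $\iota(x)$ be the Taylor polynomial of $\arcsin$ of order $d$, evaluated at $\sin x$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. So $\iota$ is odd, $|\iota|\le2$, and $|\iota(x)-x|\le2(\sin1)^d$ on $[-1,1]$.

Let $\bar\vartheta$ be the multilinear extension of $\vartheta$. Thus $\bar\vartheta(x)=\mathbb E\vartheta(b)$ for independent $b_i\sim\mathrm{Bern}(x_i)$. It has degree at most $n-1$ and is bounded by $d^{Cn}$ on $[0,1]^d$. Set
$$f_\theta(z)=\sum_l\iota(u_l)\,\bar\vartheta_l\big(\varphi(u_1),\dots,\varphi(u_d)\big).$$
On $\mathcal O$, all attacked coordinates lie in $[-1,1]$, and the corresponding random $b$ lies in $\mathcal H$ except with probability at most $de^{-d/32}$. Hence $f_\theta(Z+\delta)$ is within $e^{-cd}$ of a convex combination of the values $\vartheta(b)^\top(X+\xi+\Delta)$, $b\in\mathcal H$. By (2),
$$\mathrm{Err}(f_\theta)\le C\bar\epsilon\sqrt{k/n}+d^{-c}.$$

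A general $\theta\in[-1,1]^d$ is a convex combination of sign vectors. Define $f_\theta$ as the same combination of their predictors. The triangle inequality preserves the bound.

**Realization by hidden nodes.** The function $f_\theta$ is an odd trigonometric polynomial in $u$, bounded by $d^{Cn}$. Its frequencies lie in
$$\Omega=\{\omega\in\mathbb Z^d:\|\omega\|_0\le n,\ \|\omega\|_\infty\le3d^3\}.$$
Thus $f_\theta=\sum_{\omega\in\Omega}c_\omega\sin(\omega^\top u)$, with $|\Omega|\le d^{Cn}$ and $|c_\omega|\le d^{Cn}$.

For an integer $N$, approximate $(\sin x)/x$ on $[0,N)$ by a step function of mesh $1/N$, and by zero on $[N,\infty)$. The error is at most $1/N$. So there are $|a_j|\le2$ with
$$\Big|\sin x-\sum_{j=0}^{N^2}a_j\sigma(x,j/N)\Big|\le|x|/N\qquad(x\in\mathbb R).$$
Take $N=d^{C'n}$ with $C'$ a large integer. The network
$$f(z)=\sum_{\omega\in\Omega}\sum_{j=0}^{N^2}c_\omega a_j\,\sigma(\omega^\top M^\top z,\,j/N)\tag{3}$$
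satisfies $|f(z)-f_\theta(z)|\le\|z\|/d$. It has at most $n$ features per node, and its width and total weight are at most $d^{Cn}$. This proves Theorem 4.3. ∎

## C Proof for Section 5

We will use Hölder's inequality in the form
$$\|Q\|_{L^2}\le\|Q\|_{L^1}^{1/3}\|Q\|_{L^4}^{2/3}.\tag{4}$$
We also use Gaussian hypercontractivity: a polynomial $Q$ of degree at most $L$ in Gaussian variables satisfies $\|Q\|_{L^4}\le3^{L/2}\|Q\|_{L^2}$ (O'Donnell, 2014). Together they give $\|Q\|_{L^1}\ge3^{-L}\|Q\|_{L^2}$.

### C.1 The Coupling

*Proof of Lemma 5.1.* Let $\rho=C\sqrt L$. The laws of pairs with $V\sim N(0,1)$ and $|\bar V|\le\rho$ form a convex, weakly compact set. Moments are continuous on this set by uniform integrability. If the lemma fails, strict separation gives a polynomial $P$ of degree at most $L$ with $\mathbb E\Lambda<0$, where
$$\Lambda=\max_{|y|\le\rho}P(V,y)-P(V,V+G).$$
We show that $\mathbb E\Lambda\ge0$.

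Expand $P(x,x+y)=\sum_{a+b\le L}c_{ab}h_a(y)h_b(x)$ in orthonormal Hermite polynomials, and put $N^2=\sum_{a\ge1,\,b}c_{ab}^2$. The event $O=\{|V+G|>\rho\}$ has probability $\eta\le2e^{-\rho^2/4}$. Define $\Lambda'$ and $O'$ using the same $V$ and an independent copy of $G$.

Off $O$ we have $\Lambda\ge0$. Moreover, $\Lambda-\Lambda'$ is a Gaussian polynomial of degree at most $L$ with $L^2$ norm $\sqrt2N$. Therefore
$$2\,\mathbb E[\Lambda1_{O^c}]\ge\mathbb E\big[|\Lambda-\Lambda'|\,1_{(O\cup O')^c}\big]\ge\sqrt2N\big(3^{-L}-\sqrt{2\eta}\big).$$
On $O$ we use
$$\Lambda\ge P(V,0)-P(V,V+G)=\sum_{a\ge1,\,b}c_{ab}\big(h_a(-V)-h_a(G)\big)h_b(V).$$
The sum has at most $L^2$ terms, so hypercontractivity bounds its $L^2$ norm by $2L3^{L/2}N$. Combining the two estimates,
$$\mathbb E\Lambda\ge N\Big(3^{-L}/\sqrt2-(1+2L3^{L/2})\sqrt\eta\Big).$$
This is nonnegative when the constant in $\rho$ is large enough. ∎

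### C.2 Shifting the Label

Write the amplitude law as a mixture with a uniform component on an interval $[a_0,a_1]$. Let $I_i$ indicate that $B_i=1$ and that $A_i$ comes from this component. Put
$$\eta_i=I_i(A_i-a_0)(a_1-A_i),\qquad w_i=\operatorname{sgn}(\theta_i)\frac{\eta_i-\mathbb E\eta_i}{\sqrt{\operatorname{Var}\eta_i}},\qquad v=Mw .$$
Both $\mathbb E\eta_i$ and $\operatorname{Var}\eta_i$ have order $k/d$, so Section A applies to $v$.

For $t\in(0,1]$ define
$$X_i^\pm=X_i\pm\tfrac tk\operatorname{sgn}(\theta_i)\eta_i,\qquad\xi_i^\pm=\xi_i\mp\tfrac tk\operatorname{sgn}(\theta_i)\mathbb E\eta_i .$$
Then
$$Z^\pm:=M(X^\pm+\xi^\pm)=Z\pm\tau v,\qquad\tau=\tfrac tk\sqrt{\operatorname{Var}\eta_1}\le\frac{Ct}{\sqrt{kd}}.$$

**Lemma C.1.** There is $c_0>0$ with the following property. Let $h$ be a random vector, let $r=h-v$, and let $\mathcal G$ be an event on which $\tau\|h\|_p\le\epsilon$. Put
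$$\mathcal D(f)=\big|\mathbb E\,1_{\mathcal G}\big(f(Z+\tau r)-f(Z-\tau r)\big)\big|.$$
If $\mathcal E(f)\le c_0$, then $\mathcal E(f)\ge ct-CP(\mathcal G^c)^{1/3}-C\mathcal D(f)$.

*Proof.* We first bound the density $\ell^\pm$ of the law of $(X^\pm,\xi^\pm)$ with respect to that of $(X,\xi)$. Given $I_i=1$ and $S_i$, the amplitude is moved by one of the maps
$$a\mapsto a\pm(t/\sqrt k)(a-a_0)(a_1-a).$$
Each is an increasing bijection of $[a_0,a_1]$ with derivative $1+O(t/\sqrt k)$. So the likelihood ratio of $(I_i,X_i^\pm)$ is $1+O(t/\sqrt k)$ on $\{I_i=1\}$ and $1$ elsewhere. It has mean one, and hence fourth moment at most $1+Ct^2/d$.

The noise is shifted by a fixed vector of norm $O(t/\sqrt d)$, so its likelihood ratio has fourth moment $e^{O(t^2)}$. Independence and Jensen's inequality give
$$\mathbb E(\ell^\pm)^4\le e^{Ct^2},\qquad\|\ell^\pm-1\|_{L^2}\le Ct.\tag{5}$$

Let $\mathrm{mid}$ and $\mathrm{rad}$ be half the sum and half the difference of the supremum and infimum of $f$ on the attack ball around $Z$. Put $\mathrm{err}=\mathrm{mid}-\theta^\top X$. Since $\mathbb E|x-e_0|\ge\mathbb E|e_0|$ for every $x$,
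$$\mathcal E(f)=\mathbb E\big(|\mathrm{err}-e_0|+\mathrm{rad}\big)^2-\sigma_0^2\ge\mathbb E\,\mathrm{err}^2+\mathbb E\,\mathrm{rad}^2+c\,\mathbb E\,\mathrm{rad}.\tag{6}$$

Use superscripts $\pm$ for these quantities evaluated at $(X^\pm,Z^\pm)$. We have $Z+\tau r=Z^-+\tau h$ and $Z-\tau r=Z^+-\tau h$. So on $\mathcal G$,
$$\Xi:=\theta^\top(X^+-X^-)+\mathrm{err}^+-\mathrm{err}^--\mathrm{rad}^+-\mathrm{rad}^-\le f(Z-\tau r)-f(Z+\tau r).$$
The variable $\theta^\top(X^+-X^-)=(2t/k)\sum_i|\theta_i|\eta_i$ has mean at least $ct$ and bounded $L^2$ norm. By (5), (6) and Cauchy–Schwarz,
$$\mathbb E\Xi\ge ct-Ct\sqrt{c_0}-2\,\mathbb E\,\mathrm{rad}.$$
By (5), (6) and Hölder's inequality, $\|\Xi\|_{L^{3/2}}\le C$. Therefore $\mathbb E\Xi\le\mathcal D(f)+CP(\mathcal G^c)^{1/3}$. Choose $c_0$ small and apply (6). ∎

Since $\Phi\le1$, we may assume $\mathcal E(f)\le c_0$ when proving Theorem 5.2.

*Proof of Theorem 5.2(1).* Take $h=v$, so that $\mathcal D(f)=0$. Fix a small constant $c'>0$.

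If $p\le c'\log d$, let $n$ be the least even integer with $n\ge p$, and let $\mathcal G=\{\sum_jv_j^n\le2d\mu_n\}$. Lemma A.2 and Chebyshev's inequality give $P(\mathcal G^c)\le d^{-c}$. If $p>c'\log d$, let $\mathcal G=\{\|v\|_\infty\le3\sqrt{\log d}\}$. Then (1) gives $P(\mathcal G^c)\le1/d$.

In both cases $\|v\|_p\le Cd^{1/p}\sqrt{\min\{p,\log d\}}$ on $\mathcal G$. So Lemma C.1 applies with $t=c\,\Phi(\min\{p,\log d\})$. ∎

### C.3 The Bounded Attack

Fix an integer $1\le n\le2\log d$, and set
$$D=2\lceil16n/\kappa\rceil,\qquad K=\lceil64D/\kappa\rceil,\qquad L=K+2D .$$
All three are $O(n)$.

Let $g,g'\sim N(0,I_d)$ be independent of each other and of all earlier variables, and put $V=(v+g)/\sqrt2$. Given all these variables, draw the $\bar V_j$ independently, each from the conditional law in Lemma 5.1 given that the first coordinate equals $V_j$. Define
$$h=\sqrt2\,\bar V,\qquad r=h-v=g+\sqrt2(\bar V-V),\qquad r_0=g+\sqrt2\,g' .$$
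Then $\|h\|_\infty\le C\sqrt n$ and $\|v\|,\|r\|\le Cd$. The noise $\xi$ is independent of $(X,r)$, and $r_0\sim N(0,3I_d)$ is independent of $(X,\xi)$.

**Lemma C.2.** For every $\omega\in\mathbb R^d$ and every multi-index $\alpha$ with $|\alpha|\le D$,
$$\big|\mathbb E\,e^{\mathrm i\omega^\top X}(r^\alpha-r_0^\alpha)\big|\le d^{-D}.$$

*Proof.* Let $F=e^{\mathrm i\omega^\top X}$ and $J=\operatorname{supp}\alpha$. Expand both monomials by the binomial theorem. The coefficients sum to at most $3^D$. It therefore suffices to bound by $d^{-2D}$ the modulus of each term
$$\mathbb E\,Fg^{\alpha'}\big((\bar V-V)^{\alpha''}-(g')^{\alpha''}\big)=\int_{\mathbb R^J}\chi(x)\nu(x)\,dx,\qquad\alpha'+\alpha''=\alpha .$$
Here $\nu$ is the density of the complex measure $\mathbb E[Fg^{\alpha'}1\{V_J\in\cdot\}]$, and
$$\chi(x)=\prod_{j\in J}\mathbb E\big[(\bar V_j-V_j)^{\alpha''_j}\mid V_j=x_j\big]-\mathbb E(g')^{\alpha''}.$$
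We have $|\chi(x)|\le2(C\sqrt L+\|x\|_\infty)^D$. Applying Lemma 5.1 in each coordinate shows that
$$\int\chi\,Q\,d\gamma=0\quad\text{for every polynomial }Q\text{ of degree at most }K+D.\tag{7}$$
We will approximate $\nu$ by $Q\gamma$ for such a $Q$.

**Uniform approximation.** Let $\tilde\Theta(\lambda)=\Theta(\lambda/\sqrt2)$, with $\Theta$ from Lemma A.1. Since $g$ is independent of $(X,v)$, the Fourier transform of $\nu$ is
$$\hat\nu(\lambda)=P_0(\lambda)\,\tilde\Theta(\lambda)\,e^{-\|\lambda\|^2/2},\qquad P_0(\lambda)=\mathbb E(g_J+\mathrm i\lambda/\sqrt2)^{\alpha'}.$$
The polynomial $P_0$ has degree at most $D$, and $|P_0(\lambda)|\le(\sqrt D+\|\lambda\|)^D$ on $\mathbb C^J$.

By Cauchy's estimate, the homogeneous part of $\tilde\Theta$ of degree $l$ is bounded by $2(\|\lambda\|/R)^l$. Let $\Theta_K$ be the sum of the parts with $l<K$. For real $\lambda$,
$$|\tilde\Theta(\lambda)-\Theta_K(\lambda)|\le5\,e^{\|\lambda\|^2/4}(2\|\lambda\|/R)^K.$$
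For $\|\lambda\|\le R/2$ this follows by summing the tail of the series. Otherwise, use $|\tilde\Theta(\lambda)|\le e^{\|\lambda\|^2/4}$ and $|\Theta_K(\lambda)|\le4(2\|\lambda\|/R)^K$.

Write $P_0\Theta_K=\sum_\beta c_\beta\lambda^\beta$, and put $Q=\sum_\beta c_\beta(-\mathrm i)^{|\beta|}\mathrm{He}_\beta$. Then $\deg Q\le K+D$, and $Q\gamma$ has Fourier transform $P_0\Theta_Ke^{-\|\lambda\|^2/2}$. Fourier inversion and Gaussian moment bounds give
$$\sup_x|\nu(x)-Q(x)\gamma(x)|\le(CL)^LR^{-K}.$$

**Inside a box.** Let $\mathcal B=\{x:\|x\|_\infty\le\log^2d\}$. Since $R^{-K}\le d^{-4D}$ and $L=O(D)=O(\log d)$,
$$\int_{\mathcal B}|\chi|\,|\nu-Q\gamma|\le(\log d)^{CD}d^{-4D}\le d^{-3D}.$$

**Outside the box.** By (1) and Gaussian tail bounds, both $P(V_J\notin\mathcal B)$ and $\gamma(\mathcal B^c)$ are at most $e^{-c\log^4d}$. Cauchy's estimate on the unit polydisc gives $|c_\beta|\le4(2\sqrt D)^D$. Together with $\|v\|\le Cd$, this bounds each of
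$$\|g^{\alpha'}\chi(V_J)\|_{L^2},\qquad\|\chi\|_{L^4(\gamma)},\qquad\|Q\|_{L^2(\gamma)}$$
by $e^{C\log^2d}$. Hölder's inequality now gives
$$\int_{\mathcal B^c}|\chi|(|\nu|+|Q|\gamma)\le e^{-c\log^4d}\le d^{-3D}.$$
Adding the two regions and using (7) proves the lemma. ∎

**Lemma C.3.** (1) The event $\mathcal G=\{\tau\|M^\top r\|_\infty\le\zeta/\sqrt{nd}\}$ satisfies $P(\mathcal G^c)\le d^{-12n}$.

(2) Let $E\in\mathbb R^{d\times n'}$ have orthonormal columns, with $n'\le n$. The total variation distance between the laws of $E^\top(Z+\tau r)$ and $E^\top(Z-\tau r)$ is at most $d^{-12n}$.

*Proof.* For $a\in\mathbb R^d$ and $l\le D$, Lemma C.2 gives
$$\big|\mathbb E\,e^{\mathrm i\omega^\top X}\big((a^\top r)^l-(a^\top r_0)^l\big)\big|\le\|a\|_1^l\,d^{-D}\le\|a\|^ld^{-D/2}.\tag{8}$$
In particular, $\mathbb E(a^\top r)^D\le2(3D)^{D/2}\|a\|^D$. Markov's inequality and a union bound give $P(\mathcal G^c)\le2d(CDn/k)^{D/2}$. Since $k^{-D/2}\le d^{-16n}$, part (1) follows.

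For part (2), the characteristic function of $\sqrt d\,E^\top(Z\pm\tau r)$ at $x$ is
$$e^{-\zeta^2\|x\|^2/2}\,\mathbb E\,e^{\mathrm i\omega^\top X}e^{\pm\mathrm ia^\top r},\qquad\omega=\sqrt d\,M^\top Ex,\quad a=\tau\sqrt d\,Ex.$$
Here $\|a\|\le C\|x\|/\sqrt k$. Expand $e^{\pm\mathrm iy}$ to degree $D-1$, with remainder at most $y^D/D!$. By (8), replacing $r$ with $r_0$ changes the expectation by at most $(C/k)^{D/2}(1+\|x\|)^D$. After this replacement the two signs give the same value, because $r_0$ is symmetric and independent of $X$.

By Fourier inversion, the two densities differ by at most $(CD/k)^{D/2}$ everywhere. Since $\sqrt d(\|X\|+\tau\|r\|)\le Cd$, each vector lies in $[-d^2,d^2]^{n'}$ except with probability at most $e^{-d}$. The distance is therefore at most
$$(2d^2)^n(CD/k)^{D/2}+e^{-d}\le d^{-12n}.\qquad\blacksquare$$

*Proof of Theorem 5.2(2).* Take $t=c\,\Phi(n)$ with $c$ small. Then $\tau\|h\|_p\le C\tau d^{1/p}\sqrt n\le\epsilon$. Apply Lemma C.1 with the event $\mathcal G$ of Lemma C.3. It remains to show that $\mathcal D(f_1)$ and $\mathcal D(f_2)$ are at most $1/d$.

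By Lemma C.3, after restriction to $\mathcal G$ the two laws of any projection of dimension at most $n$ are within $L^1$ distance $4d^{-12n}$.

**Nodes with bounded total weight.** We have $\mathbb E\|Z\pm\tau r\|^2\le Cd$. Applying Cauchy–Schwarz to each one-dimensional projection gives
$$\mathcal D(f_2)\le C\sqrt d\;d^{-6n}\sum_h\beta_h\le1/d.$$

**Nodes with few features.** Since $\mathcal E(f)\le c_0$, we have $\|f(Z)\|_{L^2}\le C$. Also $\|f_2(Z)\|_{L^2}\le Cd^n$, so $\|f_1(Z)\|_{L^2}\le Cd^n$.

The coordinates of $u=X+\xi$ are independent. The Hoeffding decomposition (O'Donnell, 2014) therefore writes $f_1=\sum_{|T|\le n}f_T(u_T)$ with orthogonal terms. This identity holds Lebesgue-almost everywhere, and so also under the attacked laws, which have densities. By Cauchy–Schwarz,
$$\sum_T\|f_T\|_{L^2}\le C(d+1)^{n/2}d^n.$$

Let $\ell_T^\pm$ be the density of the law of $(u\pm\tau M^\top r)_T$, restricted to $\mathcal G$, with respect to the law of $u_T$. Given $(X,r)$ in $\mathcal G$, the Gaussian vector $\xi_T$ is shifted by a vector of norm at most $\zeta/\sqrt d$. The likelihood ratio of such a shift has fourth moment at most $e^6$. The function $\ell_T^\pm$ is the conditional expectation, given $u_T$, of this ratio times $1_{\mathcal G}$. Hence $\|\ell_T^\pm\|_{L^4}\le C$.

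Since $\|\ell_T^+-\ell_T^-\|_{L^1}\le4d^{-12n}$, inequality (4) gives $\|\ell_T^+-\ell_T^-\|_{L^2}\le Cd^{-4n}$. Consequently,
$$\mathcal D(f_1)\le C(d+1)^{n/2}d^{-3n}\le1/d.\qquad\blacksquare$$

## D Proof for Sections 4.1 and 6

*Proof of Theorem 4.1.* Every $f\in\mathcal N(m,s)$ has order $\lceil\min\{m,s\}\rceil$ when this number is finite. Indeed, take $f=f_1$ if $m\le s$, and otherwise take $f=f_2$ with $\beta_h=\|W_h\|$. The lower bound follows from Theorem 5.2(2) if $n^*=\min\{m,s\}$, and from Theorem 5.2(1) otherwise. The latter also covers all Borel predictors.

For the upper bound, fix a small constant $c'>0$. If $c'n^*\ge2$, apply Theorem 4.3 with the largest even $n\le c'n^*$. The resulting network lies in $\mathcal N(m,s)$, and $\Phi(n)\le C\Phi(n^*)$. If $c'n^*<2$, use the network in $\mathcal N(1,1)$. ∎

*Proof of Corollary 4.2.* Here $\Phi(n)=\min\{1,t/\sqrt n\}$, so all claims except the last follow from Theorem 4.1.

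For the last claim, let $n=\lceil c_\Lambda\log d\rceil$. If the nodes with more than $n$ features have total weight at most $d^n$, then the network has order $n$. Theorem 5.2 gives $\mathcal E(f)\ge ct/\sqrt n-d^{-c}$. For small $c_\Lambda$, this exceeds $\Lambda$ times the optimum, which is at most $Ct/\sqrt{\log d}+d^{-c}$. ∎

*Proof of Proposition 6.1.* Every head gives a network in $\mathcal N(m,\infty)$, which proves part (1). For part (2), the nodes $\sigma(\omega^\top M^\top z,j/N)$ in (3) do not depend on $\theta$. Use the head $(c_\omega a_j)_{\omega,j}$ if $\bar\epsilon\le\sqrt{n/k}$, and the zero head otherwise. ∎
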